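# Learning Extended Mean Field Control Takes log log N Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many times a population of $N$ agents must be run in order to learn an unknown continuous-time extended mean field control problem. The coefficients are smooth nonparametric functions of the time, state, action and joint state–action law. States lie on a torus, the terminal reward is known, and the linearized dynamics is controllable. Neither convexity nor ellipticity is assumed.

We first show that a single episode with common parameter noise identifies the critic near the policy played. It gives the values and policy gradients of all nearby deterministic policies with error $N^{-1/2+\varepsilon}$, however many parameters the policies have. When the optimum is nondegenerate, an optimistic model-free actor–critic algorithm then finds a policy within $N^{-1+\varepsilon}$ of the global optimum in $\log\log N+O(1)$ episodes.

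Lower bounds show that both exponents are optimal up to $\varepsilon$ and that order $\log\log N$ episodes are necessary. Without controllability, a power of $N$ episodes is needed. With independent action noise in place of parameter noise, the gradient error after $K$ episodes is at least of order $K^{-1/2}$ for every population size.

## 1 Introduction

**Extended MFC.** In extended mean field control (MFC), a planner steers a population whose representative agent obeys

$$
dX_t=b(t,X_t,\alpha_t,\Gamma_t)\,dt+\sigma(t,X_t,\alpha_t,\Gamma_t)\,dW_t,\qquad \Gamma_t=\mathbb P_{(X_t,\alpha_t)} .\tag{1.1}
$$

Cheng, Guo, Pham and Zhang [1] recently gave a model-free treatment of this problem with deterministic policies. They characterize the value function and the advantage rate, which together form the critic, by an invariance condition along state flows. They then express the policy gradient through the critic and propose an actor–critic algorithm that explores in action space or in parameter space.

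**Learning from a finite population.** The characterization in [1, Theorems 3.1 and 3.2] requires invariance from every initial time and law, under every nearby policy. A planner has much less data. An episode produces $N$ individual trajectories but only one trajectory of the law. Splitting the population into groups does not produce more, because the groups interact. The policy gradient depends on how the coefficients vary across laws, and an episode shows them along a single curve in an infinite-dimensional space.

This leaves three questions. How much of the invariance condition has to be tested? Which kind of exploration makes the test informative? How many episodes are needed to learn an optimal policy? The second is examined numerically in [1, Section 5], where action noise is seen to explore the mean control poorly.

**This work.** We answer these questions for sufficiently smooth, controllable models.

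First, one trajectory is enough (Theorem 2.2). Play a policy $\varphi$ once, with small parameter noise that is shared by all agents and redrawn at each time step. Then every smooth critic with small temporal-difference (TD) errors, for every smooth policy $\psi$, evaluates $\psi$ with error

$$
N^{-1/2+1/p}+C\|\psi-\varphi\|^p .
$$

Here $p$ is as large as the smoothness allows and $C$ does not depend on $N$. In particular the episode determines the whole policy gradient at a nearly parametric rate (Corollary 2.3). The reason is that common noise makes the law perform a random walk around its nominal flow. On a short time window the Bellman residual is essentially a polynomial, and the walk cannot stay close to the zero set of a nonzero polynomial.

Second, an optimistic algorithm built on this estimate reaches optimality gap $N^{-1+5/p}$ in $\log\log N+C$ episodes, provided the objective decreases quadratically away from its maximizer (Theorem 3.1). Other local maxima are allowed.

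Third, we prove matching lower bounds on the accuracy and on the number of episodes. We also show that controllability cannot be dropped and that independent action noise does not give the gradient estimate (Theorem 4.1).

These results concern statistical cost. The constants are large and we do not bound the running time. The state space is compact, so the Euclidean examples of [1] are not covered as stated, although their constant-speed flocking analogue is.

**Earlier work on learning MFC.** Continuous-time policy gradient, actor–critic and $q$-learning methods are developed in [1–4]. Global convergence of policy gradient is known for linear–quadratic models [5]. For nonlinear discrete-time models, [6, 7] analyze optimistic model-based algorithms. The bound in [7] needs only Lipschitz coefficients and one observed agent, and uses $\widetilde O(\epsilon^{-2})$ deployments, times an eluder dimension, to reach accuracy $\epsilon$.

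Model-free gradient estimators with error bounds are given in discrete time in [8, 9]. The estimator of [9] has a root mean square error bound of order $B^{-1/4}$ from $B$ trajectories. It queries a simulator at prescribed population laws and, for continuous states, runs two auxiliary populations per policy parameter. We observe only the laws that the population actually reaches. We know of no earlier bound on the number of episodes needed for global optimality in nonlinear continuous-time extended MFC.

Several ideas are borrowed. Parameter noise comes from [10] and is used for MFC in [1]. That one exciting trajectory determines a controllable linear system is the lemma of Willems et al. [11], and our anti-concentration step follows the small-ball approach of [12]. Local experiments in large populations, and the role of population-level variation in measuring spillovers, are studied in [13, 14]. Optimism over critics with small Bellman error is due to [15, 16], and our count of episodes resembles that of optimistic optimization [17]. Doubly logarithmic complexities also occur in second-order optimization [18] and batched bandits [19]. The bandit phenomenon is caused by sampling noise, whereas our bound on episodes holds for noiseless models.

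**Notation.** The torus $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$ carries normalized Lebesgue measure and the real trigonometric orthonormal basis $(e_\ell)_{\ell\in\mathbb Z^n}$, with $e_0=1$. A function has degree at most $M$ if it is spanned by the $e_\ell$ with $|\ell|\le M$. We write $\|\cdot\|$ for the $L^2$ norm on $\mathbb T^n$ or $[0,1]\times\mathbb T^n$, and $\langle f,\mu\rangle=\int f\,d\mu$. The action set is $A=\{a\in\mathbb R^d:|a|\le2\}$. For $\alpha:\mathbb T^n\to A$ we put $\Gamma[\mu,\alpha]=(\mathrm{id},\alpha)_\sharp\mu$.

Let $F$ depend on finite-dimensional variables and on a probability measure on $\mathbb T^n$ or $\mathbb T^n\times A$. Its $j$-th linear functional derivative is $\delta^jF$. We write $\|F\|_k\le R$ if, for $i+j\le k$, all partial derivatives of order $i$ of a version of $\delta^jF$ are jointly continuous and bounded by $R$. This includes derivatives in time and in the $j$ new variables.

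Constants $C,c>0$, and the threshold in "for large $N$", depend only on the dimensions, on $p$ and on the constants in the assumptions.

## 2 Model-free policy evaluation from a single episode

### 2.1 Problem formulation

**The control problem.** Consider (1.1) on $\mathbb T^n$ for $t\in[0,1]$, with an $n$-dimensional Brownian motion and initial law $\mu_0$. A policy $\psi$ selects the action $\alpha_t=\psi_t(X_t)$. Let $\mu_t^\psi$ be its state law and $\Gamma^\psi_t=\Gamma[\mu_t^\psi,\psi_t]$. Its value is

$$
J(\psi)=\int_0^1\bar r(t,\Gamma_t^\psi)\,dt+\bar g(\mu_1^\psi),
$$

where $\bar r$ and $\bar g$ are the population averages of the running and terminal rewards. Discounting can be absorbed into these. A feedback $\psi(t,x,\mu)$ as in [1] has the same value as the policy obtained by substituting its own deterministic flow for $\mu$.

Fix $R\ge1$ and an integer $s$, to be taken large.

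**Assumption 2.1.** $\|b\|_s,\ \|\sigma\|_s,\ \|\bar r\|_s,\ \|\bar g\|_s\le R$.

For $i=1,2$, let $\mathscr B_i$ be the set of policies with $|\psi|\le i$ and $\|\psi\|_{C^s([0,1]\times\mathbb T^n)}\le iR$.

**Episodes.** An episode starts $N$ agents independently from $\mu_0$ and runs

$$
dX_t^i=b(t,X^i_t,a^i_t,\Gamma^N_t)\,dt+\sigma(t,X^i_t,a^i_t,\Gamma^N_t)\,dW^i_t,\qquad \Gamma^N_t=\frac1N\sum_{i=1}^N\delta_{(X^i_t,a^i_t)} .
$$

The state marginal of $\Gamma^N_t$ is $\mu_t^N$. The planner observes the states and the cumulative average reward

$$
O_t=\int_0^t\bar r(t',\Gamma^N_{t'})\,dt'+\varsigma N^{-1/2}B_t,\qquad \varsigma\in[0,1].
$$

All Brownian motions are independent and are renewed in each episode. The planner knows $\bar g$ and the constants in the assumptions, but not $b,\sigma,\bar r$ or $\mu_0$. Prior knowledge of $\bar g$ is natural here, since an episode evaluates it at only one measure.

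### 2.2 Controllability

Let $\mu_{t'}^{t,\mu,\psi}$ be the flow under $\psi$ started from $\mu$ at time $t$. For a function $V(t,\mu)$ and a law $\Gamma$ with state marginal $\mu$, set

$$
\mathcal LV(t,\Gamma)=\partial_tV(t,\mu)+\int\Big[b\cdot\nabla\delta V(t,\mu)(x)+\tfrac12\sigma\sigma^\top:\nabla^2\delta V(t,\mu)(x)\Big]\Gamma(dx,da),
$$

where $b$ and $\sigma$ are evaluated at $(t,x,a,\Gamma)$.

Given $\varphi\in\mathscr B_1$, a time $\bar t$ and a smooth function $f$, define for $t\le\bar t$ and $u:\mathbb T^n\to\mathbb R^d$

$$
U^{\bar t,f}(t,\mu)=\langle f,\mu_{\bar t}^{t,\mu,\varphi}\rangle,\qquad
\mathcal R_t^{\bar t,f}[u]=\frac{d}{d\lambda}\Big|_{\lambda=0}\mathcal LU^{\bar t,f}\big(t,\Gamma[\mu_t^\varphi,\varphi_t+\lambda u]\big).
$$

This is an impulse response. Adding $v$ to the policy changes $\langle f,\mu_{\bar t}\rangle$ by $\int_0^{\bar t}\mathcal R^{\bar t,f}_t[v_t]\,dt$ to first order. The next assumption, with constants $c_*,\kappa>0$, says that every moment can be moved at short notice and at polynomial cost.

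**Assumption 2.2** (at the policy $\varphi$). Let $0<\Delta\le\bar t\le1$ and $M\ge1$. Let $f$ have mean zero, degree at most $M$ and $\|f\|=1$. Then there are $t\in[\bar t-\Delta,\bar t]$ and $u$ with $\|u\|_{C^1}\le1$ such that

$$
\mathcal R_t^{\bar t,f}[u]\ge c_*(\Delta/M)^\kappa .
$$

Call a drift $\beta$ *strongly monotone in the action* if, for all random variables $X,\alpha,\alpha'$,

$$
\mathbb E\big[(\beta(t,X,\alpha,\mathbb P_{(X,\alpha)})-\beta(t,X,\alpha',\mathbb P_{(X,\alpha')}))\cdot(\alpha-\alpha')\big]\ge c\,\mathbb E|\alpha-\alpha'|^2 .
$$

An example is $\beta=a+\lambda\int a'\,d\Gamma+\beta_0(t,x,\mu)$ with $\lambda>-1$ and arbitrary $\beta_0$.

**Proposition 2.1.** *Suppose Assumption 2.1 holds with $s$ large in terms of $n$, and $\mu_0\ge c\,dx$. Then Assumption 2.2 holds uniformly over $\varphi\in\mathscr B_1$, with $\kappa$ depending only on $n$, in each of the following cases.*

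*(a) First-order systems. We have $d\ge n$, the drift is strongly monotone in the first $n$ action coordinates, and $\sigma$ is unaffected by these coordinates. Here $\kappa=n+2$.*

*(b) Kinetic systems. The state is $(x',x'')\in\mathbb T^{n-d}\times\mathbb T^d$ and*

$$
dX'=\mathsf v(X'')\,dt,\qquad dX''=\beta(t,X,\alpha,\Gamma)\,dt+\sigma''(t,X,\mu)\,dW,
$$

*where $\beta$ is strongly monotone in the action and the range of $\mathsf v$ lies in no affine hyperplane.*

In (a), the remaining action coordinates may control the volatility. Case (b) with $\mathsf v(x'')=(\cos x'',\sin x'')$ includes planar flocking in which only the heading is controlled.

### 2.3 Identification of the critic

Fix an integer $p\ge12$ and put $\gamma=1/(10p^2)$. The proof supplies constants $\gamma'>0$, $c_0$, $s_1$ and $R_1$ for the following definitions.

**Exploration.** Let $h=1/\lceil N^\gamma\rceil$, $t_j=jh$ and $M=\lceil N^{\gamma'}\rceil$. Put $M_j=M$ for even $j$ and $M_j=M^{c_0}$ for odd $j$. An *exploratory episode at $\varphi$* uses the actions

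$$
a_t^i=(\varphi_t+v_t)(X_t^i),\qquad v_t=h\sum_{|\ell|\le M_j}\xi_{j,\ell}\,e_\ell\quad\text{for }t\in[t_j,t_{j+1}),\tag{2.1}
$$

where the $\xi_{j,\ell}$ are independent standard Gaussian vectors in $\mathbb R^d$. On a step with $\|v_t\|_\infty>1$, the agents play $\varphi$ instead. This is parameter-space exploration in the sense of [1], applied to an additive layer of Fourier features. Its amplitude tends to zero as $N\to\infty$.

**Critics.** A *critic for $\psi$* is a pair of functions $V(t,\mu)$, $q(t,\Gamma)$ with $\|V\|_{s_1},\|q\|_{s_1}\le R_1$ and

$$
V(1,\mu)=\bar g(\mu),\qquad q(t,\Gamma[\mu,\psi_t])=0\quad\text{for all }t,\mu .
$$

It is *consistent* with an episode if, for every $j$,

$$
\Big|V(t_{j+1},\mu^N_{t_{j+1}})-V(t_j,\mu^N_{t_j})+O_{t_{j+1}}-O_{t_j}-\int_{t_j}^{t_{j+1}}q(t,\Gamma_t^N)\,dt\Big|<N^{-1/2+2\gamma}.\tag{2.2}
$$

These are the conditions of [1, Theorem 3.1], with invariance tested only along the observed path. They are convex in $(V,q)$ and involve no unknown coefficient.

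**Theorem 2.2.** *There is $s=s(n,d,p,\kappa)$ with the following property. Suppose Assumption 2.1 holds and Assumption 2.2 holds at $\varphi\in\mathscr B_1$. Run one exploratory episode at $\varphi$. For large $N$, with probability at least $1-N^{-2}$, the following hold simultaneously for all $\psi\in\mathscr B_2$.*

*(i) The true value function and advantage rate of $\psi$ form a consistent critic.*

*(ii) Every consistent critic $(V,q)$ for $\psi$ satisfies*

$$
|V(0,\mu)-J(\psi)|\le N^{-1/2+1/p}+C\|\psi-\varphi\|^p,\qquad \mu\in\{\mu_0,\mu_0^N\}.\tag{2.3}
$$

Part (ii) does not depend on how the critic was trained. Small TD errors on one trajectory certify it.

Let $\widehat J(\psi)$ be the supremum of $V(0,\mu^N_0)$ over the consistent critics for $\psi$. It is measurable because the critics form a separable set and (2.2) is strict. Put $\varrho=N^{-1/(2p)}$. Let $I_{\psi,u}$ be the polynomial of degree less than $p$ that interpolates $\lambda\mapsto\widehat J(\psi+\lambda u)$ at $0,\varrho,\dots,(p-1)\varrho$. Computing it needs no further data.

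**Corollary 2.3.** *On the event of Theorem 2.2, for all $\psi\in\mathscr B_1$ with $\|\psi-\varphi\|\le\varrho$ and all $u$ with $\|u\|_{C^s}\le1$,*

$$
\sup_{0\le\lambda\le\varrho}\Big|I_{\psi,u}'(\lambda)-\frac d{d\lambda}J(\psi+\lambda u)\Big|\le N^{-1/2+2/p}.\tag{2.4}
$$

*Moreover, the gradient formula of [1] is accurate for every consistent critic $(V,q)$ for $\varphi$:*

$$
\Big|\frac d{d\lambda}\Big|_{\lambda=0}\Big(J(\varphi+\lambda u)-\int_0^1q\big(t,\Gamma[\mu_t^\varphi,\varphi_t+\lambda u_t]\big)\,dt\Big)\Big|\le N^{-1/2+2/p}.\tag{2.5}
$$

For a parameterized policy, taking $u$ proportional to $\partial_{\theta_i}\varphi_\theta$ in (2.4) gives every coordinate of $\nabla_\theta J$ from the same episode.

## 3 Optimistic Actor-Critic Algorithm

Let $s$ be as in Theorem 2.2 and $S=p(s+n+1)$. The policy class $\mathscr P$ is any known nonempty subset of

$$
\{\psi:\ |\psi|\le1,\ \|\psi\|_{C^S}\le R\}.\tag{3.1}
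$$

It may be the whole ball, or a family of smooth networks with any number of weights. Write $\mathrm{gap}(\psi)=\sup_{\mathscr P}J-J(\psi)$.

**Assumption 3.1.** There is a maximizer $\varphi^*\in\mathscr P$ such that $\mathrm{gap}(\psi)\ge c_*\|\psi-\varphi^*\|^2$ for all $\psi\in\mathscr P$.

This asks for a unique, nondegenerate maximizer and allows any number of other critical points. It is the analogue of the stability of optimizers studied in [20].

Let $\mathscr P_N\subset\mathscr P$ be a finite $N^{-1}$-net in the $C^s$ norm.

> **Algorithm 1.** Start from any $\varphi_1\in\mathscr P_N$. For $k=1,2,\dots,N$:
>
> 1. *Explore.* Run an exploratory episode at $\varphi_k$.
> 2. *Update the critics.* For $\psi\in\mathscr P_N$, let $\widehat J_k(\psi)$ be the supremum of $V(0,\mu_0^N)$ over the critics for $\psi$ that are consistent with all $k$ episodes. Here $\mu_0^N$ comes from the first episode.
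> 3. *Update the actor.* Choose $\varphi_{k+1}\in\arg\max_{\mathscr P_N}\widehat J_k$.
> 4. *Stop* if $\|\varphi_{k+1}-\varphi_i\|\le N^{-1/5}$ for some $i\le k$.
>
> *Output.* Let $\mathscr N=\{\psi\in\mathscr P_N:\|\psi-\varphi_i\|\le2N^{-1/5}\}$. For distinct $\psi,\psi'\in\mathscr N$, put $\lambda=\|\psi'-\psi\|_{C^s}$ and $u=(\psi'-\psi)/\lambda$. Compute $\widehat D(\psi,\psi')=I_{\psi,u}(\lambda)-I_{\psi,u}(0)$ from episode $i$. Return $\widehat\varphi\in\mathscr N$ such that
> $$\widehat D(\widehat\varphi,\psi')\le N^{-1/2+2/p}\|\psi'-\widehat\varphi\|_{C^s}\quad\text{for all }\psi'\in\mathscr N\setminus\{\widehat\varphi\}.\tag{3.2}$$
> If some step is undefined, return $\varphi_1$.

**Theorem 3.1.** *Suppose Assumption 2.1 holds and Assumption 2.2 holds at every $\varphi\in\mathscr P$. For large $N$, the following hold with probability at least $1-N^{-1}$.*

*(i) For every $\epsilon\ge CN^{-1/2+1/p}$, the iterates with $\mathrm{gap}(\varphi_k)>\epsilon$ are $c\,\epsilon^{1/p}$-separated in $L^2$. In particular, for fixed $\epsilon$ their number is bounded independently of $N$.*

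*(ii) If Assumption 3.1 also holds, then Algorithm 1 stops after at most $\log\log N+C$ episodes and*

$$
\mathrm{gap}(\widehat\varphi)\le N^{-1+5/p}.
$$

For a smooth policy, the $N$-agent value and the mean field value differ by $O(1/N)$ [21]. So the error due to learning is nearly of the order of the error in the mean field approximation itself.

## 4 Lower Bounds

Let $n=d=1$, let $S$ be any sufficiently large integer, and let $\mathscr P$ be the whole ball (3.1). Take $\kappa=3$, then $R$ large and $c_*$ small in terms of $S$. In this section every model satisfies Assumption 2.1 with $s=S$, and constants depend only on $S$ and $R$.

A *learner* runs $K\ge1$ episodes and returns a policy $\widehat\varphi\in\mathscr P$, or an estimate $\widehat G$ of the derivative $G$ of $J$ at the zero policy in the direction $u\equiv1$. It uses an arbitrary finite time grid. At each grid time it may give each agent a separate Lipschitz $A$-valued feedback, chosen from all past observations and an independent random seed. In particular it may adapt within an episode.

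**Theorem 4.1.** *Fix $N$, $K$ and a learner. For each statement below there is a model under which it holds with probability at least $1/4$.*

*(i) Number of episodes: $\mathrm{gap}(\widehat\varphi)\ge\exp(-C^K)$. The model satisfies Assumptions 2.2 and 3.1 and has $\sigma=\varsigma=0$.*

*(ii) Accuracy: $\mathrm{gap}(\widehat\varphi)\ge c/(NK)$, respectively $|\widehat G-G|\ge c/\sqrt{NK}$. The model satisfies Assumptions 2.2 and 3.1.*

*(iii) Independent action noise: $|\widehat G-G|\ge c/\sqrt K$, if on each step the agents take constant actions that are conditionally independent and centered given the past. The model satisfies Assumption 2.2.*

*(iv) No controllability: $\mathrm{gap}(\widehat\varphi)\ge cK^{-C}$. The model satisfies Assumption 3.1.*

By (i), any accuracy $N^{-a}$ with $a>0$ requires order $\log\log N$ episodes, which matches Theorem 3.1. By (iv), the same accuracy requires a power of $N$ episodes once Assumption 2.2 is removed.

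Part (iii) separates the two exploration options of [1]. Independent action noise around a policy needs at least $cN^{1-4/p}$ episodes to match the gradient accuracy of one episode of parameter noise. The hard instance has a drift that depends on the mean control, as in the liquidation example of [1].

## 5 Proofs

### 5.1 Proofs of Technical Results

Throughout, Assumption 2.1 holds with $s$ as large as each statement requires. The first lemma is a known regularity result.

**Lemma 5.1.** *For each $k$ there is $k'$ with the following property. Let $\psi\in\mathscr B_2$, $\bar t\le1$ and $\|F\|_{k'},\|\Phi\|_{k'}\le1$. Then*

$$
U(t,\mu)=\int_t^{\bar t}F\big(t',\Gamma[\mu_{t'}^{t,\mu,\psi},\psi_{t'}]\big)\,dt'+\Phi(\mu_{\bar t}^{t,\mu,\psi})
$$

*satisfies $\|U\|_k\le C$ and $(\mathcal LU+F)(t,\Gamma[\mu,\psi_t])=0$ for $t\le\bar t$. If $\psi=\psi^0+\lambda u$ with $\psi^0\in\mathscr B_1$, $\|u\|_{C^s}\le1$ and $|\lambda|\le1$, then the first $k$ derivatives of $U$ in $\lambda$ are also bounded by $C$.*

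*Proof.* We use the regularity theorem of Chassagneux, Szpruch and Tse [21, Theorem 2.15 of the arXiv version]. Suppose the coefficients of an autonomous McKean–Vlasov equation and a functional $\Phi$ have bounded Lipschitz mixed state and Lions derivatives of orders $1,\dots,k$, with $k\ge2$. The theorem states that $\mu\mapsto\Phi(\mathrm{Law}(X_T^{t,\mu}))$ has the same regularity, uniformly in $t$, and solves the backward Kolmogorov equation. No ellipticity is required, and the estimates depend only on the bounds on the data.

Lift the closed-loop coefficients periodically. Extend them smoothly in $(t,\lambda)$ and adjoin $t$ and $\lambda$ as state coordinates. Apply the theorem to $\Phi$ and to the integrand at each $t'$, and integrate. Bounds on linear derivatives follow from $\partial_\mu^jU=\partial_{x_1}\cdots\partial_{x_j}\delta^jU$ [21, (2.9)]. Time derivatives follow by repeatedly differentiating the backward equation, which costs finitely many further derivatives. ∎

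Fix $\varphi\in\mathscr B_1$ and write $\bar\mu_t=\mu_t^\varphi$. For $y=(\nu,u)$, with $\nu$ a distribution of mass zero and $u:\mathbb T^n\to\mathbb R^d$, put $|y|_k=\|\nu\|_{H^{-k}}+\|u\|_{C^k}$.

**Lemma 5.2.** *For all $m\ge1$ and $k\ge0$ there is $k'$ with the following property. If $\|F\|_{k'}\le1$, there are symmetric $j$-linear forms $T_j(t)$, $j<m$, independent of $k$ and $m$, such that*

$$
\Big|F(t,\Gamma[\mu,\varphi_t+u])-\sum_{j<m}T_j(t)[y,\dots,y]\Big|\le C|y|_k^m,\qquad y=(\mu-\bar\mu_t,u),\tag{5.1}
$$

*whenever $\varphi_t+u$ is $A$-valued and $\|u\|_{C^k}\le3R$. Moreover,*

$$
|\partial_t^iT_j(t)[y_1,\dots,y_j]|\le C|y_1|_k\cdots|y_j|_k\qquad\text{for }2i\le k.\tag{5.2}
$$

*Proof.* Let $\Gamma_\lambda=\Gamma[\bar\mu_t+\lambda\nu,\varphi_t+\lambda u]$ for $\lambda\in[0,1]$. For a test function $\phi(x,a)$ and $i\ge1$,

$$
\langle\phi,\partial_\lambda^i\Gamma_\lambda\rangle=\langle\partial_a^i\phi[u^{\otimes i}],\bar\mu_t+\lambda\nu\rangle+i\langle\partial_a^{i-1}\phi[u^{\otimes(i-1)}],\nu\rangle,
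$$

with $\phi$ evaluated at $a=\varphi_t+\lambda u$. This is bounded by $C\|\phi\|_{C^{k+i}}|y|_k^i$.

By the chain rule, $\partial_\lambda^jF(t,\Gamma_\lambda)$ is a finite sum of terms

$$
\delta^lF(t,\Gamma_\lambda)[\partial_\lambda^{i_1}\Gamma_\lambda,\dots,\partial_\lambda^{i_l}\Gamma_\lambda],\qquad i_1+\dots+i_l=j .
$$

It is therefore $O(|y|_k^j)$. At $\lambda=0$ it is a homogeneous polynomial in $y$, whose polarization defines $j!\,T_j(t)$. Taylor's formula gives (5.1).

The Fokker–Planck equation shows by induction that $\partial_t^i\bar\mu_t$ is bounded in the dual of $C^{2i}$. Differentiating the expression for $T_j$ in $t$ then gives (5.2). ∎

The next lemma controls the TD noise of all critics at once. Its proof is pathwise, so it needs no entropy bound on the class of critics.

**Lemma 5.3.** *For any adapted actions there is a random variable $\mathcal E$ with $\|\mathcal E\|_{L^a}\le C_aN^{-1/2}$ for all $a<\infty$, and with the following properties. It dominates $\|\mu_0^N-\mu_0\|_{H^{-n-3}}$ and $N^{-1/2}\sup_t|B_t|$. For all $t\le\bar t$ and all $V$ defined on $[t,\bar t]\times\mathcal P(\mathbb T^n)$,*

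$$
\Big|V(\bar t,\mu_{\bar t}^N)-V(t,\mu_t^N)-\int_t^{\bar t}\mathcal LV(t',\Gamma^N_{t'})\,dt'\Big|\le\|V\|_{2n+8}\,\mathcal E .\tag{5.3}
$$

*Proof.* Work in the Hilbert space $H=H^{-n-3}$. Itô's formula gives

$$
\mu^N_t=\mu^N_0+\int_0^t\mathsf D_{t'}\,dt'+\mathsf M_t .
$$

Here $\|\mathsf D_t\|_H\le C$, the martingale $\mathsf M$ has quadratic variation growing at rate at most $C/N$, and $\mathcal LV(t,\Gamma_t^N)=\partial_tV+\langle\delta V,\mathsf D_t\rangle$.

Let $o_l$ be $1/N$ plus the oscillation of $\mathsf M$ on $[l/N,(l+1)/N]$, and let $\mathsf M^*=\sup_t\|\mathsf M_t\|_H$. The Burkholder–Davis–Gundy inequality gives $\|o_l\|_{L^a}\le C_a/N$ and $\|\mathsf M^*\|_{L^a}\le C_aN^{-1/2}$.

If $\|V\|_{2n+8}\le1$, the first derivative of $V$ is bounded and Lipschitz for the norm of $\mathbb R\times H$. Cut $[t,\bar t]$ at the points $l/N$. By Taylor's formula, a piece $[t',t'']$ of the $l$-th cell contributes

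$$
\langle\delta V(t',\mu^N_{t'}),\mathsf M_{t''}-\mathsf M_{t'}\rangle+O(o_l^2)
$$

to the expression in (5.3). Summing by parts bounds the total by

$$
C\Big[\mathsf M^*\Big(1+\sum_lo_l\Big)+\sum_lo_l^2\Big].
$$

This does not depend on $V,t,\bar t$, and its $L^a$ norm is $O(N^{-1/2})$. Add to it the other two quantities in the statement, which obey the same moment bound. ∎

**Lemma 5.4.** *There are $k_1,k_2$, depending only on $n$, such that*

$$
|\mathcal R^{\bar t,f}_t[u]|\le C\|f\|_{C^{k_2}}\|u\|_\infty,\qquad|\partial_t\mathcal R^{\bar t,f}_t[u]|\le C\|f\|_{C^{k_2}}\|u\|_{C^2}.\tag{5.4}
$$

*If the agents use the feedback $\varphi+v$ and $\omega:=\sup_t\|v_t\|_{C^{k_1}}\le3R$, then*

$$
\sup_t\|\mu^N_t-\bar\mu_t\|_{H^{-k_1}}\le C(\omega+\mathcal E),\tag{5.5}
$$

$$
\Big|\langle f,\mu^N_{\bar t}-\bar\mu_{\bar t}\rangle-\int_0^{\bar t}\mathcal R_t^{\bar t,f}[v_t]\,dt\Big|\le C\|f\|_{C^{k_2}}\big(\mathcal E+(\omega+\mathcal E)^2\big).\tag{5.6}
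$$

*The bound (5.5) also holds for the mean field flow $\mu^{\varphi+v}$, with $\mathcal E=0$.*

*Proof.* Let $F=\mathcal LU^{\bar t,f}$. By Lemma 5.1, each norm of $U^{\bar t,f}$ or $F$ is bounded by a $C^k$ norm of $f$, and $F(t,\Gamma[\mu,\varphi_t])=0$ for all $\mu$. Lemma 5.3 gives, for some $k=k(n)$,

$$
\langle f,\mu^N_{\bar t}-\bar\mu_{\bar t}\rangle=\int_0^{\bar t}F(t,\Gamma[\mu^N_t,\varphi_t+v_t])\,dt+O(\|f\|_{C^k}\mathcal E).
$$

The integrand is $O(\|f\|_{C^k}\|v_t\|_\infty)$, which proves (5.5) with $k_1=k+n$. For the mean field flow the identity is exact, as in the performance difference formula of [1].

Now apply Lemma 5.2 to $F$. Since $F$ vanishes when $u=0$, we have $T_0=0$ and $T_1(t)[(\nu,u)]=\mathcal R_t^{\bar t,f}[u]$. So (5.2) gives (5.4), and (5.1) with $m=2$ and $k=k_1$ gives (5.6). ∎

The main step is the following statement. A smooth function that is small along the exploratory path is small to high order around the nominal flow.

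**Proposition 5.5.** *Suppose Assumption 2.2 holds at $\varphi$. There are $\gamma',c_0,s_0$ and $s$, depending only on $n,d,p,\kappa$, such that the following holds for large $N$ with probability at least $1-N^{-2}$. We have $\mathcal E\le N^{-1/2+\gamma}$, and for all $F$ with $\|F\|_{s_0}\le1$ and all $\psi\in\mathscr B_2$,*

$$
\sup_t|F(t,\Gamma_t^\psi)|\le N^{1/(2p)}\big(\operatorname{res}F+N^{-1}\big)+C\|\psi-\varphi\|^p,\tag{5.7}
$$

*where $\operatorname{res}F=\max_j\big|\int_{t_j}^{t_{j+1}}F(t,\Gamma_t^N)\,dt\big|$.*

*Proof.* **Step 0: parameters.** Put

$$
m=2/\gamma,\qquad m'=\lceil1/\gamma'\rceil,\qquad M_*=M^m,\qquad\tau=M^{-2m}.
$$

The symbol $\Lambda$ denotes a power of $M$ that may change from line to line. Its exponent depends only on $n,d,p,\kappa$, and not on $\gamma'$, $s_0$ or $s$. For large $N$, multiplicative constants are absorbed by one more factor $M$.

The parameters are chosen in this order. Step 2 fixes $c_0$. Then $\gamma'$ is taken so small that each of the finitely many $\Lambda$ below is at most $h^{-1/4}$. Finally $s_0$ and $s$ are taken large enough for every use of Lemma 5.2.

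Given $y=(\nu,u)$, let $z$ be the vector of Fourier coefficients of $\nu$ with $0<|\ell|\le M_*$. Let $w$ be that of $u$ with $|\ell|\le M$, and let $\Pi y$ be the corresponding truncation of $y$.

Let $\mathcal Q$ be the space of polynomials

$$
Q(\theta,Y)=\sum_{|\alpha|<m}q_\alpha(\theta)Y^\alpha,\qquad \deg q_\alpha<m',
$$

where $Y$ has the dimension of $(z,w)$. Give it the norm $|Q|=\max_\alpha\sup_{[0,1]}|q_\alpha|$. Put $D=\dim\mathcal Q$, $L=DM$ and $\Delta=\tau/(2L+2)$. Then $D$, $L$ and $\Delta^{-1}$ are at most $\Lambda$, with an exponent that does not involve $c_0$.

Cut $[0,1]$ into windows $[t^0,t^0+\tau]$. In a given window, for $0\le l\le L$, put $\theta_l=l/(L+1)$ and let $j_l$ be the least even index with $t_{j_l}\ge t^0+\tau\theta_l$. Since $h\ll\Delta$, these steps lie in the window, and $t_{j_l}-\Delta\ge t_{j_{l-1}+1}$ for $l\geq 1$.

**Step 1: the path is nearly Gaussian.** For $1\le l\le L$, define the centered Gaussian vectors

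$$
Z_l=\Big(h^{-3/2}\int_0^{t_{j_l}}\mathcal R_t^{t_{j_l},e_\ell}[v_t]\,dt\Big)_{0<|\ell|\le M_*},\qquad Y_l=(Z_l,\xi_{j_l}),
$$

with $v$ given by the formula in (2.1). Let $\mathcal G_l=\sigma(\xi_i:i\le j_l)$. The vector $Z_l$ is a sum of at most $1/h$ independent terms, each of variance at most $\Lambda h$ by (5.4). So its variance is at most $\Lambda$.

Gaussian tail bounds and Lemma 5.3 give an event $\Omega_0$ of probability at least $1-N^{-3}$ on which, in all windows,

$$
\mathcal E\le N^{-1/2+\gamma}\le h^2,\qquad|\xi_{j,\ell}|\le M,\qquad|Y_l|+\big|\mathbb E[Y_l\mid\mathcal G_{l-1}]\big|\le\Lambda .
$$

On $\Omega_0$ we have $\|v_t\|_{C^{k_1}}\le\Lambda h\le1$, so the noise is never switched off. By (5.5), $y_t=(\mu_t^N-\bar\mu_t,v_t)$ satisfies $|y_t|_{k_1}\le\Lambda h$. Let $(z_t,w_t)$ be its coordinates.

By (5.6), $z_{t_{j_l}}=h^{3/2}Z_l+O(\Lambda h^2)$. Within one step, $z_t$ moves by at most $\Lambda h^2$. To see this, apply (5.3) to $V=\langle e_\ell,\mu\rangle$ and note that $|\mathcal LV(t,\Gamma^N_t)-\mathcal LV(t,\Gamma_t^\varphi)|\le\Lambda h$ by (5.1) at order one. Hence, on $\Omega_0$,

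$$
\Big|\Big(\frac{t-t^0}\tau,\ \frac{z_t}{h^{3/2}},\ \frac{w_t}h\Big)-(\theta_l,Y_l)\Big|\le\Lambda\sqrt h\qquad\text{for }t\in[t_{j_l},t_{j_l+1}).\tag{5.8}
$$

**Step 2: the conditional covariance is nondegenerate.** We claim that

$$
\operatorname{Cov}(Y_l\mid\mathcal G_{l-1})\succeq\Lambda^{-1}\mathrm{Id}.\tag{5.9}
$$

The vector $\xi_{j_l}$ is independent of $(Z_l,\mathcal G_{l-1})$, so it suffices to treat $Z_l$. Take a unit vector $\zeta$, and put $f=\sum\zeta_\ell e_\ell$ and $\bar t=t_{j_l}$. Let $\mathsf k(t)$ be the vector representing $\mathcal R_t^{\bar t,f}$ on the functions of degree at most $M^{c_0}$. Then

$$
\operatorname{Var}(\zeta\cdot Z_l\mid\mathcal G_{l-1})\ge h^{-1}\sum_{\substack{j_{l-1}<i<j_l\\ i\text{ odd}}}\Big|\int_{t_i}^{t_{i+1}}\mathsf k(t)\,dt\Big|^2 .
$$

Assumption 2.2 gives $t_*\in[\bar t-\Delta,\bar t]$ and $\|u\|_{C^1}\le1$ with $\mathcal R_{t_*}^{\bar t,f}[u]\ge c_*(\Delta/M_*)^\kappa$. By Jackson's theorem, $u$ is uniformly within $CM^{-c_0}$ of a function of degree at most $M^{c_0}$. By (5.4), this replacement changes the response by at most $CM_*^{k_2+n}M^{-c_0}$. Fix $c_0$ so that this is at most half of the lower bound for large $N$. Then $|\mathsf k(t_*)|\ge\Lambda^{-1}$.

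By (5.4), $\mathsf k$ is $\Lambda$-Lipschitz. So $|\mathsf k(t)-\mathsf k(t_*)|\le|\mathsf k(t_*)|/2$ on a subinterval of $[\bar t-\Delta,\bar t]$ of length $\Lambda^{-1}$. This subinterval contains at least $(\Lambda h)^{-1}$ odd steps, and each contributes at least $h/\Lambda$ to the variance. This proves (5.9).

**Step 3: the path determines all polynomials.** Fix $Q\in\mathcal Q$ with $|Q|=1$. By Markov's inequality for polynomials, some coefficient satisfies $|q_\alpha|\ge1/2$ on an interval of length $c$. That interval contains at least $cL$ of the points $\theta_l$.

Take such an $l$ and condition on $\mathcal G_{l-1}$. Write $Y_l=\mathsf m+\Sigma^{1/2}\mathsf g$ with $\mathsf g$ standard Gaussian, and suppose $|\mathsf m|\le\Lambda$. Put $\widetilde Q(\mathsf g)=Q(\theta_l,\mathsf m+\Sigma^{1/2}\mathsf g)$.

Expanding in Hermite polynomials shows that the coefficients of $\widetilde Q$ are at most $\Lambda\|\widetilde Q(\mathsf g)\|_{L^2}$. By (5.9), inverting the affine substitution multiplies this bound by at most $\Lambda$. Since $|q_\alpha(\theta_l)|\ge1/2$, we get $\|\widetilde Q(\mathsf g)\|_{L^2}\ge\Lambda^{-1}$.

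Gaussian hypercontractivity gives $\|\widetilde Q(\mathsf g)\|_{L^4}\le3^{m/2}\|\widetilde Q(\mathsf g)\|_{L^2}$. The Paley–Zygmund inequality then yields

$$
\mathbb P\big(|Q(\theta_l,Y_l)|\ge\Lambda^{-1}\mid\mathcal G_{l-1}\big)\ge\tfrac12\,9^{-m}\qquad\text{on }\{|\mathsf m|\le\Lambda\}.
$$

By successive conditioning, the probability that $\Omega_0$ occurs and $\max_l|Q(\theta_l,Y_l)|<\Lambda^{-1}$ is at most $e^{-cL}$.

On $\Omega_0$ each map $Q\mapsto Q(\theta_l,Y_l)$ has norm at most $\Lambda$. So it suffices to take a union bound over a net of the unit sphere of $\mathcal Q$ with $\Lambda^D$ points, and over the $1/\tau$ windows. Since $L=DM$, the failure probability is at most $\tau^{-1}\Lambda^De^{-cDM}\le N^{-3}$.

We now work on the remaining part of $\Omega_0$. There, $|Q|\le\Lambda\max_l|Q(\theta_l,Y_l)|$ for all $Q$ and all windows. By (5.8), moving to the actual path changes each value by at most $\Lambda\sqrt h\,|Q|$, which is absorbed on the left. Thus, for every $Q\in\mathcal Q$ and every choice of times $t'_l\in[t_{j_l},t_{j_l+1})$,

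$$
|Q|\le\Lambda\max_{1\le l\le L}\Big|Q\Big(\frac{t_l'-t^0}\tau,\ \frac{z_{t'_l}}{h^{3/2}},\ \frac{w_{t'_l}}h\Big)\Big|.\tag{5.10}
$$

The rest of the proof is deterministic.

**Step 4: polynomial approximation of $F$.** With the forms of Lemma 5.2, write

$$
\sum_{j<m}T_j(t)[\Pi y,\dots,\Pi y]=\sum_{|\alpha|<m}c_\alpha(t)\,(z,w)^\alpha .
$$

Let $t$ belong to an even step. We make three approximations.

First, by (5.1) with $k=k_1$, replacing $F(t,\Gamma^N_t)$ by its Taylor polynomial costs at most $\Lambda h^m\le N^{-1}$.

Second, $v_t$ has degree at most $M$ and $\|v_t\|_\infty\le1$. For $k>n/2$, Bernstein's inequality gives $|y_t|_k\le CM^k$. The Fourier coefficients of $\mu_t^N-\bar\mu_t$ are bounded, so $|y_t-\Pi y_t|_k\le CM_*^{n/2-k}$. By (5.2), replacing $y_t$ by $\Pi y_t$ costs at most

$$
CM^{k(m-2)}M_*^{n/2-k}=CM^{mn/2-2k}.
$$

This is at most $N^{-1}$ for a large enough fixed $k$.

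Third, (5.2) with $k=2i$ gives $|\partial_t^ic_\alpha|\le CM^{2i(m-1)}$. On a window, $c_\alpha$ therefore differs from its Taylor polynomial $\widetilde c_\alpha$ of degree less than $m'$ by at most

$$
C(\tau M^{2(m-1)})^{m'}=CM^{-2m'}\le CN^{-2}.
$$

Define $Q_F\in\mathcal Q$ by

$$
Q_F(\theta,Z,W)=\sum_{|\alpha|<m}\widetilde c_\alpha(t^0+\tau\theta)\,(h^{3/2}Z,hW)^\alpha .
$$

At the points appearing in (5.10), it differs from $F(t_l',\Gamma^N_{t_l'})$ by at most $3/N$. By the mean value theorem we can choose the $t'_l$ so that $|F(t'_l,\Gamma^N_{t'_l})|\le h^{-1}\operatorname{res}F$. Then (5.10) gives $|Q_F|\le\Lambda h^{-1}(\operatorname{res}F+N^{-1})$. Since this holds in every window,

$$
\sup_{t\in[0,1]}|c_\alpha(t)|\le\Lambda h^{-1-3|\alpha|/2}\big(\operatorname{res}F+N^{-1}\big).\tag{5.11}
$$

**Step 5: conclusion.** Let $\psi\in\mathscr B_2$ and $y=(\mu_t^\psi-\bar\mu_t,\psi_t-\varphi_t)$. By (5.5) and Sobolev interpolation,

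$$
|y|_{k_1}\le C\|\psi-\varphi\|_{C^{k_1}}\le C\|\psi-\varphi\|^{1/2}.
$$

Apply (5.1) with $2p$ in place of $m$. The remainder is at most $C\|\psi-\varphi\|^p$.

For $k$ large and then $s$ large, we have $|y|_k\le C$ and

$$
|y-\Pi y|_k\le CM_*^{n/2-k}+CM^{n+k-s}\le N^{-1}.
$$

So replacing $y$ by $\Pi y$ costs $O(1/N)$. The coordinates of $\Pi y$ are bounded. By (5.11), the terms with $|\alpha|<2p$ therefore sum to at most $\Lambda h^{-3p}(\operatorname{res}F+N^{-1})$. Finally, $\Lambda h^{-3p}\le h^{-4p}=o(N^{1/(2p)})$. This proves (5.7). ∎

### 5.2 Proofs of Proposition 2.1, Theorem 2.2, Corollary 2.3 and Theorem 3.1

**Proof of Proposition 2.1.** We first show that

$$
\mu_t^\varphi\ge c\,dx\qquad\text{for all }t\in[0,1],\ \varphi\in\mathscr B_1.\tag{5.12}
$$

Let $L_t$ be the generator of one agent along the flow. For smooth $f\ge0$, let $w\ge0$ solve $\partial_tw+L_tw=0$ with $w_{\bar t}=f$. Then $\frac d{dt}\int w_t=-\int w_t\,L_t^*1\le C\int w_t$. Hence $\langle f,\bar\mu_{\bar t}\rangle=\langle w_0,\mu_0\rangle\ge ce^{-C}\int f$, which is (5.12). This argument uses only Assumption 2.1 and $\mu_0\ge c\,dx$.

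(a) At $t=\bar t$ we have $\nabla\delta U^{\bar t,f}=\nabla f$. Monotonicity, (5.12) and Poincaré's inequality give

$$
\mathcal R_{\bar t}^{\bar t,f}[(\nabla f,0)]\ge c\int|\nabla f|^2\,d\bar\mu_{\bar t}\ge c.
$$

Divide by $\|\nabla f\|_{C^1}\le CM^{n+2}$.

(b) Let $\phi_t=\delta U^{\bar t,f}(t,\bar\mu_t)$, and write $\nabla',\nabla''$ for the gradients in $x',x''$. In this proof $\Lambda$ denotes $CM^a$ with $a$ depending only on $n$. By Lemma 5.1, the finitely many space and time derivatives of $\nabla\phi$ used below are bounded by $\Lambda$.

As in (a), $\mathcal R_t^{\bar t,f}[\nabla''\phi_t]\ge c\|\nabla''\phi_t\|^2$. So it suffices to show that

$$
\epsilon:=\max_{\bar t-\Delta\le t\le\bar t}\|\nabla''\phi_t\|\ge\Delta^2/\Lambda .
$$

We may assume $\epsilon\le1$. Interpolation in space, and a backward difference of step $\Delta\sqrt\epsilon$ in time, give

$$
\|\nabla''f\|_{C^2}+\big\|\partial_t\nabla''\phi_t|_{t=\bar t}\big\|\le\Lambda\sqrt\epsilon/\Delta .
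$$

Differentiate the identity $\mathcal LU^{\bar t,f}(t,\Gamma[\mu,\varphi_t])=0$ in $\mu$ at $\bar\mu_t$. Up to a constant in $x$, the result is

$$
\partial_t\phi_t+\mathsf v(x'')\cdot\nabla'\phi_t=E_t,\qquad\|E_t\|_{C^1}\le C\|\nabla''\phi_t\|_{C^2},
$$

because all the remaining local and nonlocal terms act on $\nabla''\phi_t$. Applying $\nabla''$ at $t=\bar t$ gives $\|D\mathsf v^\top\nabla'f\|\le\Lambda\sqrt\epsilon/\Delta$.

Let $\bar f(x')$ be the average of $f$ over $x''$. Then $\|\nabla'f-\nabla'\bar f\|\le C\|\nabla''f\|_{C^1}$. The matrix $\int D\mathsf v\,D\mathsf v^\top dx''$ is positive definite by the hypothesis on $\mathsf v$. Hence $\|\nabla'\bar f\|$, and so $\|\nabla f\|$, is at most $\Lambda\sqrt\epsilon/\Delta$. Since $\|\nabla f\|\ge1$, the claim follows. ∎

**Proof of Theorem 2.2.** Enlarge $s_0$ so that it exceeds the index $k'$ of Lemma 5.1 for $k=p$, as well as $2n+8$. Put $s_1=s_0+3$. Let $V^\psi$ be the value function of $\psi$, and let $q^\psi=\mathcal LV^\psi+\bar r$ be its advantage rate. By Lemma 5.1, for $s$ and $R_1$ large, $(V^\psi,q^\psi)$ is a critic for every $\psi\in\mathscr B_2$.

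Work on the event of Proposition 5.5. For any critic $(V,q)$, let $F=\mathcal LV+\bar r-q$ be its Bellman residual. Then $\|F\|_{s_0}\le C$. By Lemma 5.3, the TD error in (2.2) equals

$$
\int_{t_j}^{t_{j+1}}F(t,\Gamma^N_t)\,dt+O(N^{-1/2+\gamma}).
$$

The true critic has $F=0$, which proves (i).

A consistent critic has $\operatorname{res}F\le2N^{-1/2+2\gamma}$. If it is a critic for $\psi$, the chain rule along the flow of $\psi$ gives

$$
J(\psi)-V(0,\mu_0)=\int_0^1F(t,\Gamma^\psi_t)\,dt .
$$

Also $|V(0,\mu^N_0)-V(0,\mu_0)|\le C\mathcal E$. Now (2.3) follows from (5.7), since $1/(2p)+2\gamma<1/p$. ∎

**Proof of Corollary 2.3.** Let $\phi$ be a function with bounded $p$-th derivative, known within $\epsilon$ at $0,\varrho,\dots,(p-1)\varrho$. Comparing with its Taylor polynomial shows that the interpolant $I$ of these values satisfies

$$
\sup_{[0,\varrho]}|I'-\phi'|\le C(\epsilon+\varrho^p)/\varrho .
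$$

By Lemma 5.1 and (2.3), this applies to $\phi(\lambda)=J(\psi+\lambda u)$ with $\epsilon=CN^{-1/2+1/p}$. The bound is $CN^{-1/2+3/(2p)}$, which proves (2.4).

For (2.5), let $F$ be the residual of $(V,q)$ and put $\phi(\lambda)=\int_0^1F(t,\Gamma_t^{\varphi+\lambda u})\,dt$. By (5.7), the same estimate applies with $I=0$. So $|\phi'(0)|\le N^{-1/2+2/p}$. The chain rule gives

$$
J(\varphi+\lambda u)=V(0,\mu_0)+\int_0^1q(t,\Gamma_t^{\varphi+\lambda u})\,dt+\phi(\lambda).
$$

Differentiate at $\lambda=0$. The variation of the state law does not contribute to the $q$ term, since $q(t,\Gamma[\mu,\varphi_t])=0$ for all $\mu$. ∎

**Proof of Theorem 3.1.** Each $\varphi_k$ is determined by the earlier episodes. So, with probability at least $1-1/N$, the event of Proposition 5.5 holds in every episode that is run. We work on this event.

Put $\eta=N^{-1/2+1/p}$ and $d_k=\min_{i<k}\|\varphi_k-\varphi_i\|$. Let $\varphi^\circ$ maximize $J$ over $\mathscr P_N$. By Lemma 5.1, $\mathrm{gap}(\varphi^\circ)\le C/N$. For $k\ge2$, the two parts of Theorem 2.2 give

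$$
J(\varphi^\circ)-\eta\le\widehat J_{k-1}(\varphi^\circ)\le\widehat J_{k-1}(\varphi_k)\le J(\varphi_k)+2\eta+Cd_k^p .
$$

Hence

$$
\mathrm{gap}(\varphi_k)\le C(\eta+d_k^p).\tag{5.13}
$$

This proves (i), because the ball (3.1) is totally bounded in $L^2$.

*Number of episodes.* Let $r_k=\|\varphi_k-\varphi^*\|$. By Assumption 3.1 and (5.13), $r_k\le C_1(\sqrt\eta+d_k^4)$ for some $C_1\ge1$. Call the iterate $\varphi_k$ *near* if $r_k\le1/(16C_1)$. By (i), at most $C$ iterates are not near.

If $i<k$ are both near, then $d_k^4\le8(r_k^4+r_i^4)$, and so

$$
r_k\le2C_1\sqrt\eta+r_i^3\le\max\big(4C_1\sqrt\eta,\ 2r_i^3\big).
$$

After $\log_3\log N+C$ near iterates, all further near iterates therefore satisfy $r_k\le4C_1\sqrt\eta$. Since $p\ge12$, we have $\sqrt\eta=o(N^{-1/5})$. Two such iterates trigger the stopping rule. So the number $K$ of episodes is at most $\log\log N+C$.

*Accuracy.* At the stopping time $d_{K+1}\le N^{-1/5}$, so $r_{K+1}\le C\sqrt\eta$. Also $\|\varphi^\circ-\varphi^*\|\le CN^{-1/2}$. Hence $\varphi^\circ\in\mathscr N$.

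By the choice of $S$, Sobolev interpolation gives

$$
\|\psi'-\psi\|_{C^s}\le C\|\psi'-\psi\|^{1-1/p}\qquad\text{for }\psi,\psi'\in\mathscr P .
$$

For $\psi,\psi'\in\mathscr N$ this is at most $\varrho$. Integrating (2.4) then yields

$$
|\widehat D(\psi,\psi')-J(\psi')+J(\psi)|\le N^{-1/2+2/p}\|\psi'-\psi\|_{C^s}.
$$

So $\varphi^\circ$ satisfies (3.2), and the output is well defined. Any solution $\widehat\varphi$ of (3.2) satisfies

$$
J(\varphi^\circ)-J(\widehat\varphi)\le CN^{-1/2+2/p}\|\varphi^\circ-\widehat\varphi\|^{1-1/p}.
$$

Let $g=\mathrm{gap}(\widehat\varphi)$. Since $\mathrm{gap}(\varphi^\circ)\le g$, Assumption 3.1 gives $\|\varphi^\circ-\widehat\varphi\|\le C\sqrt g$. Thus

$$
g\le C/N+CN^{-1/2+2/p}g^{(1-1/p)/2}.
$$

It follows that $g\le CN^{-1+5/(p+1)}$, which is at most $N^{-1+5/p}$ for large $N$. ∎

### 5.3 Proof of Theorem 4.1

In all four parts $\mu_0=(1+\frac12\cos x)\,dx$, so (5.12) holds and $\mathbb Ee^{iX_0}=1/4$. In (i)–(iii), Assumption 2.2 follows from Proposition 2.1(a).

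**Proof of (i).** The reward contains a sequence of small bumps. Each bump determines the location of the next one, which lies earlier in time. A learner can therefore uncover only one bump per episode.

*The models.* Take $b=a$ and $\sigma=\varsigma=\bar g=0$. Let $z(\mu)=\langle\sin,\mu\rangle$ and

$$
\bar r(t,\Gamma)=-\frac12\Big(\int a\cos x\,d\Gamma\Big)^2-\operatorname{Var}_\Gamma(a)+H(t,z(\mu)).
$$

Along both the mean field and the $N$-agent flows, $\dot z=\int a\cos x\,d\Gamma$. In particular $|\dot z|\le2$.

Let $\chi$ be smooth, with $0\le\chi\le1$, support in $[-1,1]$, and $\chi=1$ on $[-\frac12,\frac12]$. Put $\tau_l=\frac14+2^{-l-1}$ and $\rho_{l+1}=\rho_l^{S+4}$, with $\rho_1$ small in terms of $S$. The intervals $[\tau_l-\rho_l,\tau_l+\rho_l]$ are then disjoint and lie in $(\frac14,1)$.

Let $\omega_1,\dots,\omega_{K+1}$ be independent and uniform on $[-1,1]$. For $0\le l\le K+1$, define $y^l$ by

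$$
\ddot y^l=-\sum_{i\le l}\omega_i\rho_i^{S+2}\chi\Big(\frac{t-\tau_i}{\rho_i}\Big),\qquad y^l(0)=\dot y^l(1)=0 .
$$

Put $y=y^{K+1}$, $c_l=y^{l-1}(\tau_l)$ and $H=\sum_{l\le K+1}H_l$, where

$$
H_l(t,z)=\omega_l\rho_l^{S+2}\chi\Big(\frac{t-\tau_l}{\rho_l}\Big)\chi\Big(\frac{z-c_l}{\rho_l}\Big)(z-c_l).
$$

Then $\|H\|_{C^S}\le C\rho_1^3\le\frac12$ and $|\dot y|\le\frac1{100}$. For $|t-\tau_l|\le\rho_l$,

$$
|y(t)-c_l|\le\rho_l/100+4\rho_l^{S+3}\le\rho_l/2 .
$$

Hence $\partial_zH(t,y(t))=-\ddot y(t)$.

*The optimum.* For $\psi\in\mathscr P$, let $e(t)=z(\mu_t^\psi)-y(t)$. Expand $H$ to second order, integrate by parts and use $\int e^2\le\int\dot e^2$. This gives

$$
\int_0^1\Big(H(t,y)-\frac12\dot y^2\Big)dt-J(\psi)\ \ge\ \frac14\int_0^1\dot e^2\,dt+\int_0^1\operatorname{Var}\big(\psi_t(X_t)\big)\,dt .\tag{5.14}
$$

Let $\vartheta^*=\arcsin(4y)$ and $\varphi^*_t=\dot\vartheta^*_t$. This policy translates the population, lies in $\mathscr P$ for large $R$, and makes the left side vanish. So it is optimal, and the left side of (5.14) equals $g:=\mathrm{gap}(\psi)$.

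To check Assumption 3.1, put $\vartheta_t=\int_0^t\mathbb E\psi_{t'}(X_{t'})\,dt'$ and $\widetilde y=\frac14\sin\vartheta$. By (5.14), $\mathbb E|X_t-X_0-\vartheta_t|\le\sqrt g$. Hence

$$
|\dot z_t-\dot{\widetilde y}_t|\le\operatorname{Var}(\psi_t(X_t))^{1/2}+\sqrt g,
$$

and so $\|\dot{\widetilde y}-\dot y\|\le C\sqrt g$. For small $g$ we have $|\widetilde y|\le\frac18$, so $\vartheta=\arcsin(4\widetilde y)$ and $\|\dot\vartheta-\dot\vartheta^*\|\le C\sqrt g$. With (5.14) and (5.12) this gives $\|\psi-\varphi^*\|^2\le Cg$. For larger $g$ the same bound is trivial.

*What the learner sees.* Consider a censored experiment, with the same initial states and seed, in which episode $k$ uses $\sum_{l\le k}H_l$ in place of $H$. In it, the path of episode $k$ up to time $\tau_k-\rho_k$ does not depend on $\omega_k$.

Let $l>k$. The support of $H_l$ lies before that time, and the path can meet it only if $|z(\mu^N_{\tau_l})-c_l|\le3\rho_l$. Given all the other randomness, $c_l$ is an affine function of $\omega_k$ with slope

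$$
\tau_l\,\rho_k^{S+3}\int\chi\ \ge\ \rho_k^{S+3}/4 .
$$

So the path meets this support with probability at most $12\rho_l/\rho_k^{S+3}$. The sum over all $k$ and $l>k$ is at most $48\rho_1\le\frac14$. Outside this event, induction over the grid times shows that the censored and true experiments coincide.

The output of the censored experiment is independent of $\omega_{K+1}$. The value $y(\frac14)$ is affine in $\omega_{K+1}$ with slope at least $\rho_{K+1}^{S+3}/4$. So, with probability at least $\frac34$, that output has $|e(\frac14)|\ge\rho_{K+1}^{S+3}/16$. By (5.14) and the Cauchy–Schwarz inequality, its gap is at least $e(\frac14)^2$.

Since $\rho_{K+1}=\rho_1^{(S+4)^K}$, the true output has gap at least $\exp(-C^K)$ with probability at least $\frac12$ on average over $\omega$. The same therefore holds for some fixed $\omega$. ∎

In (ii) and (iii) we use the two-point method. If the observation laws of two models have Kullback–Leibler divergence at most $\frac18$, then by Pinsker's inequality every test errs with probability at least $\frac38$ under one of them.

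**Proof of (ii).** Take $b=a$, $\sigma=\bar g=0$, $\varsigma=1$ and $\bar r=-\int|a\mp\lambda|^2\,d\Gamma$, with $\lambda=1/(16\sqrt{NK})$. The optimal policies are $\pm\lambda$, and Assumption 3.1 follows from (5.12).

The two rewards differ by at most $8\lambda$. By Girsanov's theorem the divergence is at most $32\lambda^2NK=\frac18$. The gaps of any policy in the two models sum to at least $2\lambda^2$, and $G=\pm2\lambda$. Both claims follow. ∎

**Proof of (iii).** Take $b=a+\lambda\int a'\,d\Gamma$, $\sigma=1$, $\bar r=0$ and $\bar g(\mu)=\langle\sin,\mu\rangle$, with $\lambda\in\{0,1/(4\sqrt K)\}$. The constant policy $\theta$ has value $\frac14e^{-1/2}\sin((1+\lambda)\theta)$. So the two values of $G$ differ by $c/\sqrt K$.

The mean action $\bar a_t$ satisfies $\mathbb E\bar a_t^2\le4/N$, because the actions are conditionally independent and centered. By Girsanov's theorem, the divergence for all agents and all episodes is at most

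$$
\frac12\cdot\frac1{16K}\cdot NK\cdot\frac4N=\frac18 .
$$

The claim follows. ∎

**Proof of (iv).** Let $\chi_1(t)=(\frac12-t)_+^{S+1}$. Let $\chi_2$ be smooth, supported in $[\frac12,1]$ and of integral one. Take $b=\chi_1a$, $\sigma=\chi_1$, $\varsigma=\bar g=0$ and

$$
\bar r=-\frac12\int a^2\,d\Gamma+\chi_2(t)\langle f,\mu\rangle,\qquad f=\epsilon\sum_{\ell=1}^{2K}\omega_\ell\cos(\ell x),\qquad\epsilon=(2K)^{-2S-3}.
$$

Here $\omega$ is uniform on the unit sphere of $\mathbb R^{2K}$, so $\|f\|_{C^{2S+1}}\le1$.

Let $w(t,x)=\log\mathbb E\exp f\big(x+\int_t^1\chi_1\,dW\big)$ and $\varphi^*=\chi_1\partial_xw$. This policy lies in $\mathscr P$ for large $R$. Itô's formula gives

$$
\mathrm{gap}(\psi)=\frac12\,\mathbb E\int_0^1|\psi_t-\varphi_t^*|^2(X_t)\,dt .
$$

So Assumption 3.1 follows from (5.12).

The population is frozen after time $\frac12$. Each episode therefore reveals one adaptively chosen linear functional of $\omega$, namely $\langle f,\mu^N_{1/2}\rangle$. Reveal further functionals if necessary, so that their span has dimension $K$. Let $\omega^\perp$ be the component of $\omega$ orthogonal to that span. By rotation invariance, $\omega^\perp$ is conditionally symmetric given the data, and $|\omega^\perp|^2\ge\frac12$ with probability $\frac12$.

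On that event, the models with $\pm\omega^\perp$ satisfy $\|f'_+-f'_-\|\ge\epsilon$. Since $|\partial_xw-f'|\le C(\frac12-t)$ for $t\le\frac12$, integration over $[\frac12-c\epsilon,\frac12]$ gives

$$
\|\varphi^*_+-\varphi^*_-\|^2\ge c\,\epsilon^{2S+5}.
$$

Any output has gap at least $c\,\epsilon^{2S+5}$ in one of these two equally likely models. Hence $\mathrm{gap}(\widehat\varphi)\ge cK^{-C}$ with probability at least $\frac14$ on average over $\omega$, and so for some fixed $\omega$. ∎
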